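# Static versus Dynamic Green-Up: The Shortest Rotation in the Area Restriction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The area restriction model (ARM) for harvest scheduling is used with two kinds of green-up constraint, static and dynamic. We ask how short a rotation each kind allows when green-up lasts Δ periods and every stand must be harvested once every $R$ periods. If the adjacency graph is a triangulated disc too wide for one clear-cut to cross, we prove that static green-up requires $R\ge 3\Delta$ and dynamic green-up requires $R\ge 2\Delta+1$. Both bounds are attained once the ratio of the clear-cut limit to the largest stand area exceeds a polynomial in Δ and the maximum number of neighbors of a stand. For large forests of equal hexagonal stands, with at most $k$ stands per clear-cut, we also find the dependence on $k$. The shortest dynamic rotation is exactly $2\Delta+\lceil \Delta/k\rceil$ if clear-cuts may not have holes, and $2\Delta+\Theta(\lceil \Delta/k^2\rceil)$ if they may.

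**Key Words:** ARM, green-up, rotation, clustered coloring, circular coloring.

## 1. Introduction

Forest regulations commonly limit the contiguous area of a clear-cut, and count a harvested stand as clear-cut until its new trees have grown for a prescribed green-up time. The area restriction model (Murray 1999) schedules harvests under such rules. Integer programming formulations have been given by McDill et al. (2002), Goycoolea et al. (2005) and Constantino et al. (2008), among others.

In comparing these formulations, Goycoolea et al. (2009) noticed that the literature gives two meanings to green-up. Under *dynamic* green-up, the only requirement is that no contiguous clear-cut region ever exceeds the limit. Under *static* green-up, the stands of such a region must also have been harvested together. They gave a four-stand schedule that satisfies the first rule and violates the second, but did not quantify the difference.

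We measure the difference by a basic quantity of forest management. Suppose that the whole forest is managed on a common rotation, so that each stand is cut once every $R$ periods. *How small can $R$ be under each rule?*

For wide triangulated forests, whose stands have boundedly many neighbors and are small enough, the answer is $3\Delta$ under static green-up and $2\Delta+1$ under dynamic green-up. No forest has a larger difference between the two rules. The shorter rotation is possible because a dynamic clear-cut can travel, gaining stands at its front while stands at its rear green up. On hexagonal stands, clear-cuts of Δ stands are already enough.

The cost of opening limits has been measured in case studies (for example, Borges et al. 2015). Multiple-pass harvesting (Nelson and Errico 1993) and strip systems (Konoshima et al. 2011) have also been studied under adjacency constraints. We know of no earlier comparison of the rotations allowed by the two green-up rules.

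The closest mathematical work is on *clustered coloring*, in which every connected set of one color must be small. This is the case $\Delta=1$ of our problem. Esperet and Joret (2014) proved that three colors suffice for planar graphs of bounded maximum degree $D$. Liu and Wood (2022) obtained clusters of size polynomial in $D$, and Dujmović et al. (2022) obtained $O(D^2)$. Harvesting the three colors in turn gives a rotation of $3\Delta$.

Since two colors do not suffice, a shorter rotation needs a finer statement. Our Theorem 2 says that the vertices of such a graph can be placed on a circle of circumference $2+\varepsilon$ so that each half-open unit arc induces components of size polynomial in $D$ and $1/\varepsilon$. The three-color theorem corresponds to circumference 3, and circumference 2 is impossible in general.

Circular colorings are due to Vince (1988). Wang et al. (2011) studied the version in which each arc induces an acyclic graph, and Mihók et al. (2011) studied a related version for general graph properties. It matters that the clear-cut periods of a stand are consecutive. Without this condition one obtains fractional clustered coloring, where the threshold for bounded-degree planar graphs is 1 (see Dvořák and Sereni 2020).

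Section 2 defines the problem. Section 3 treats general planar forests, and Section 4 studies the effect of the clear-cut limit. Section 5 discusses limitations. The longer proofs are in Appendices I–IV.

## 2. Rotations in the Area Restriction Model

We use the following notation:

- $G=(V,E)$: the adjacency graph of the stands, with $S=|V|$,
- $a_s>0$: the area of stand $s$,
- $A\ge\max_s a_s$: the maximum clear-cut area,
- $\Delta\ge1$: the green-up time, a whole number of periods.

A *cluster* is a connected set of stands. It is *feasible* if its area is at most $A$.

### 2.1 Static and dynamic rotations

A *rotation* of integer length $R\ge\Delta$ is a map $h:V\to\mathbb Z_R$. Stand $s$ is harvested in the periods congruent to $h(s)$. It is *open* for Δ periods, beginning with each harvest, and *green* otherwise. The stands open in period $t$ are thus

$$O_t=\{s: h(s)\in\{t-\Delta+1,\dots,t\}\pmod R\}.$$

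The components of $G[O_t]$ are the *openings* of period $t$.

*Dynamic green-up:* every opening is feasible.

*Static green-up:* every opening is feasible, and $h$ is constant on it.

Let $R_{\rm dyn}$ and $R_{\rm stat}$ be the least lengths of rotations satisfying these conditions.

**Proposition 1.** *In every forest,* $R_{\rm dyn}\le R_{\rm stat}\le\Delta\lceil R_{\rm dyn}/\Delta\rceil\le R_{\rm dyn}+\Delta-1$.

*Proof.* Only the middle inequality needs proof. Take a dynamic rotation with values in $\{0,\dots,R-1\}$. Round each value down to a multiple of Δ, and use length $\Delta\lceil R/\Delta\rceil$. In any period the open stands now share one value $j\Delta$. In the original rotation they all belonged to $O_{j\Delta+\Delta-1}$, so their components are feasible. □

The same rounding applies to the usual harvest-once ARM. If there are no volume constraints and revenues never increase with time, it shows that the two rules have the same optimal value. We will see that the rules differ substantially once the schedule must repeat.

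### 2.2 Wide forests

A forest is *triangulated* if $G$ is a plane graph whose outer face is bounded by a cycle and whose other faces are triangles. This models an unbroken tract in which stands meet three at a corner. A triangulated forest is *wide* if its outer cycle can be divided at four stands into four paths, its *sides*, so that no feasible cluster meets two opposite sides.

Our main example is the hexagonal forest $H_n$. Its stands are the integer pairs $(x,y)$ with $0\le x,y<n$. Two stands are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. All areas are 1, and $A$ is a positive integer $k$. This forest is wide when $n>k$.

Consider Figure 1, where $\Delta=k=3$ and $h(x,y)=x+3y \bmod 7$. Each opening consists of at most three stands in a row, and moves one stand to the right per period. This is a dynamic rotation of length 7. We will see that a static rotation needs length 9.

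```
      [0] [1] [2]  3   4   5   6  [0] [1]
     3   4   5   6  [0] [1] [2]  3   4
   6  [0] [1] [2]  3   4   5   6  [0]
[2]  3   4   5   6  [0] [1] [2]  3
```

Figure 1. Harvest periods on hexagonal stands. Brackets mark the stands open in period 2.

## 3. Comparing the two green-up rules

### 3.1 Lower bounds

Two colors cannot keep all the clusters of a wide forest feasible. This fact restricts both rules, but to different extents (Appendix I).

**Theorem 1.** *In a wide forest with $S$ stands,*

$$R_{\rm stat}\ge3\Delta\qquad\text{and}\qquad R_{\rm dyn}\ge2\Delta+\left\lceil\frac{2\Delta}{S-1}\right\rceil\ge 2\Delta+1 .$$

### 3.2 Attaining the bounds

The rotation in Figure 1 relies on alternating rows. Appendix II constructs a substitute for these rows in any planar graph of bounded degree.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $G$ be planar with maximum degree at most $D$, where $D\ge1$. For all integers $\Delta,q\ge1$, there is a rotation of length $2\Delta+\lceil\Delta/q\rceil$ whose openings have at most $c\,q^7D^{13}$ stands each.*

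**Corollary.** *If a wide forest has maximum degree at most $D$ and $A\ge c\,\Delta^7D^{13}\max_s a_s$, then*

$$R_{\rm stat}=3\Delta\qquad\text{and}\qquad R_{\rm dyn}=2\Delta+1 .$$

*Proof of the Corollary.* Theorem 2 with $q=\Delta$ gives $R_{\rm dyn}\le2\Delta+1$. Proposition 1 then gives $R_{\rm stat}\le3\Delta$. Theorem 1 gives the reverse inequalities. □

### 3.3 Stands with many neighbors

Without a degree bound, the advantage of dynamic green-up can vanish. The standard example from clustered coloring (see Wood 2018) shows this.

**Proposition 2.** *For each integer $k\ge1$ there is a planar forest with unit areas and $A=k$ in which $R_{\rm dyn}=R_{\rm stat}=4\Delta$ for every Δ.*

*Proof.* The four color theorem gives $R_{\rm stat}\le4\Delta$ in every planar forest.

Let a *fan* be a path of $k^2+k$ stands together with a hub adjacent to all of them. A fan has no 2-coloring whose monochromatic clusters have at most $k$ stands. Otherwise at most $k-1$ path stands would share the color of the hub, and the rest would form at most $k$ runs of at most $k$ stands.

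Take $2k-1$ disjoint fans and a stand $v$ adjacent to all their stands. This graph is planar. Suppose it has a dynamic rotation with $R<4\Delta$, and shift time so that $h(v)=0$. A stand that is ever open together with $v$ is open in period $0$ or period $\Delta-1$, so there are at most $2k-2$ such stands. Some fan contains none of them. Its harvest periods lie in $[\Delta,R-\Delta]\subseteq[\Delta,3\Delta-1]$. Splitting the latter interval in half gives a 2-coloring of the kind just excluded. □

## 4. The effect of the maximum clear-cut size

### 4.1 Openings without holes

In a triangulated forest, a *hole* of a cluster $C$ is a component of $G-C$ with no stand on the outer cycle. Goycoolea et al. (2009) list forbidding holes, and limiting the average clear-cut size, among the useful extensions of the ARM. The next result covers both. The *average opening size* of a rotation is the mean number of stands over all openings of the periods $0,\dots,R-1$.

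**Theorem 3.** *(a) Consider a triangulated forest with $S$ stands, of which $B$ lie on the outer cycle. If a rotation of length $R\ge2\Delta$ has average opening size $\bar k$ and no opening has a hole, then*

$$\frac R\Delta\ \ge\ 2+\frac1{\bar k}-\frac{B+2}{2S}.$$

*(b) In $H_n$ with $A=k$ and $n\ge2k\Delta$, the shortest dynamic rotation whose openings have no holes has length exactly $2\Delta+\lceil\Delta/k\rceil$. If $k\le5$, this length equals $R_{\rm dyn}$.*

The proof is in Appendix III, and Table 1 lists some exact values. For example, take five-year periods, a twenty-year green-up and four stands per clear-cut. The shortest rotation is 60 years under the static rule and 45 years under the dynamic rule.

| Δ | $R_{\rm stat}$, any $k$ | $R_{\rm dyn}$, $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| 2 | 6 | 6 | 5 | 5 | 5 | 5 |
| 3 | 9 | 9 | 8 | 7 | 7 | 7 |
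| 4 | 12 | 12 | 10 | 10 | 9 | 9 |
| 5 | 15 | 15 | 13 | 12 | 12 | 11 |

Table 1. Shortest rotations in $H_n$ for $n\ge 2k\Delta$.

### 4.2 Openings of arbitrary shape

One might expect the condition on holes to be a technicality. In fact, removing it changes the order of the answer.

**Theorem 4.** *(a) In $H_n$ with $A=k$ and $n>k$,*

$$2\Delta+\left\lceil\frac{2\Delta}{k^2+2k}\right\rceil\ \le\ R_{\rm dyn}\ \le\ 2\Delta+\left\lceil\frac{5000^2\,\Delta}{k^2}\right\rceil .$$

*(b) Suppose the stands are non-overlapping plane regions of diameter at most δ, adjacent stands touch, and $A\ge40000\,\delta^2$. Then*

$$R_{\rm dyn}\le2\Delta+\left\lceil(80000\,\delta^2/A)^2\,\Delta\right\rceil .$$

Thus, on large hexagonal forests, the least clear-cut limit that permits rotation $2\Delta+1$ is Δ when holes are forbidden and $\Theta(\sqrt\Delta)$ when they are allowed. The construction, in Appendix IV, uses a moving pattern of nested rings.

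## 5. Final Remarks

In a wide forest, no clear-cut limit allows a static rotation shorter than three green-up times. Dynamic rotations come close to two when degrees are bounded and stands are small. The choice of rule can therefore decide whether a desired rotation is feasible at all.

Our model assumes that every stand is harvested, on one common rotation. If permanent buffers may be left uncut, they can divide the forest into feasible clusters, and the question becomes one of lost area. We have also imposed no volume constraints. However, rotations like that of Figure 1 harvest the same area in every period when $R$ divides $n$.

The constants in Theorems 2 and 4 are far too large for practical use, and we have not optimized them. We do not know the best exponents in Theorem 2, or the least $k$ for which holes can shorten the rotation of a large hexagonal forest.

## Appendix I. Lower bounds for wide forests

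We use the Hex theorem (Gale 1979) in its standard form for triangulated discs: if the vertices of a triangulated disc with four sides are colored with two colors, some monochromatic path joins two opposite sides. Consequently:

(∗) *Every 2-coloring of a wide forest has an infeasible monochromatic cluster.*

**Proof of Theorem 1.** Suppose $h$ is a static rotation with $R<3\Delta$. Call an edge *mixed* if its ends have different values of $h$. The ends of a mixed edge are never open together. Three stands that are pairwise never open together need $3\Delta$ periods, so no triangle has three mixed edges. No triangle has exactly one mixed edge either. Hence every bounded face has an even number of mixed edges.

Every cycle is the sum modulo 2 of the faces inside it, so it too has an even number of mixed edges. We can therefore 2-color the stands so that exactly the mixed edges join different colors. A monochromatic cluster then has constant $h$, so it lies in an opening and is feasible. This contradicts (∗).

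Now let $h$ be a dynamic rotation, and call Δ consecutive residues a *window*. The values of $h$ cannot be covered by two windows. If they were, coloring each stand by a window containing its value would contradict (∗). In particular $m=R-2\Delta\ge1$.

The complement of any run of $m$ consecutive residues is a union of two windows. So each of the $R$ such runs contains a value of $h$. Each stand serves $m$ runs, giving $mS\ge R=2\Delta+m$. Thus $m\ge2\Delta/(S-1)$. □

## Appendix II. Short rotations in planar forests

We first record a change of time scale, familiar from circular coloring (Bondy and Hell 1990).

**Lemma 1.** *Suppose that, for green-up time $q$, a graph has a rotation of length $2q+1$ whose openings have at most $K$ stands. Then, for green-up time Δ, it has a rotation of length $R=2\Delta+\lceil\Delta/q\rceil$ with the same bound.*

*Proof of Lemma 1.* The map $x\mapsto\lfloor Rx/(2q+1)\rfloor$ on the integers induces a map $\mathbb Z_{2q+1}\to\mathbb Z_R$. Compose the given rotation with it. The integers sent into Δ consecutive values lie in a half-open interval of length $\Delta(2q+1)/R\le q$. Thus stands open together in the new rotation were open together in the old one. □

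A *layering* is a map $\ell:V\to\mathbb Z$ whose values on adjacent stands differ by at most 1. Its level sets are the *layers*. A *tree-partition* is a partition of the vertices whose parts are the nodes of a rooted tree, such that each edge lies within a part or joins a part to its parent. We need two published results.

*Fact 1* (Dujmović et al. 2017). Every planar graph has a layering and a tree decomposition in which each bag has at most three vertices in each layer.

*Fact 2* (Ding and Oporowski 1995; constant from Wood 2009). If a graph has a tree decomposition with bags of size at most τ, and maximum degree at most $d$ with $d\ge1$, then it has a tree-partition with parts of size at most $9\tau d$.

Fix the layering of Fact 1. Coloring by depth in a tree-partition is due to Alon et al. (2003), and Dujmović et al. (2022) combine such colorings on overlapping groups of layers using a third color. Here we need two colors to work on all groups at once.

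**Lemma 2.** *For each integer $w\ge1$ there is a coloring $\gamma:V\to\{0,1\}$ in which every monochromatic cluster contained in $w$ consecutive layers has $O(w^7D^{13})$ stands.*

*Proof of Lemma 2.* Let the *slab* $W_i$ consist of layers $iw,\dots,(i+2)w-2$. Any $w$ consecutive layers lie in one slab, so it suffices to bound the monochromatic clusters within slabs. Distinct slabs of the same parity are disjoint and non-adjacent. Each slab has a tree decomposition with bags of size at most $\tau=6w$.

*Even slabs.* In each even slab take a tree-partition with parts of size at most $b=9\tau D$. Give color 0 to the parts of depth $0 \bmod 3$ and color 1 to those of depth $1\bmod3$. Leave the other parts uncolored. Let $P$ be the set of all stands colored in this step.

Consider a cluster in an even slab that avoids one of the three depth classes. It lies within one part and its children. Unless it lies in a single part, each child that it meets contains a neighbor of the parent, and there are at most $bD$ such children. Its size is therefore at most

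$$b+b^2D\le\beta:=2b^2D=O(w^2D^3).$$

This has two consequences. Every component of $G[P]$ has at most β stands. Also, however the coloring is completed, every monochromatic cluster in an even slab has at most β stands.

*Odd slabs.* Let $W$ be an odd slab, and call the components of $G[W\cap P]$ *patches*. Each patch has at most $\beta D$ neighbors. Define a graph $J$ on $W\setminus P$ by joining two stands if they are adjacent in $G$ or are both adjacent to the same patch. The maximum degree of $J$ is at most $\beta D^2$.

In the tree decomposition of $G[W]$, replace every stand of a patch by all neighbors of that patch in $W\setminus P$. A stand $u\in W\setminus P$ now appears in exactly the bags that previously met $u$ or a patch adjacent to $u$. These bags form a subtree, because $u$ and its adjacent patches form a connected set. Each edge of $J$ lies in a bag. We thus have a tree decomposition of $J$ with bags of size at most $\tau\beta D$.

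By Fact 2, $J$ has a tree-partition with parts of size at most $9\tau\beta^2D^3$. Color $W\setminus P$ by the parity of the depth.

Let $C$ be a monochromatic cluster in $W$. If $C\subseteq P$, then $|C|\le\beta$. Otherwise $C\setminus P$ is connected in $J$ and monochromatic, so it lies in one part. Every stand of $C\cap P$ lies in a patch adjacent to $C\setminus P$. Hence

$$|C|\le9\tau\beta^2D^3(1+\beta D)=O(w^7D^{13}).$$

Finally, color any remaining stands arbitrarily. □

**Proof of Theorem 2.** By Lemma 1 we may assume $\Delta=q$. Take γ from Lemma 2 with $w=2q$, and define, modulo $2q+1$,

$$h(s)=\begin{cases}\lfloor\ell(s)/2\rfloor&\text{if }\gamma(s)=0,\\ \lceil\ell(s)/2\rceil+q&\text{if }\gamma(s)=1.\end{cases}$$

Fix a window $\{t,\dots,t+q-1\}$, and let $r(s)$ be the residue of $\ell(s)-2t$ modulo $4q+2$. Then $h(s)$ lies in the window exactly when

$$\gamma(s)=0\ \text{ and }\ 0\le r(s)\le2q-1,\qquad\text{or}\qquad\gamma(s)=1\ \text{ and }\ 2q+1\le r(s)\le4q .$$

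The layers with $r=2q$ or $r=4q+1$ are entirely green. They separate the forest into bands of $2q$ layers, and the open stands of each band have a single color. Lemma 2 now bounds every opening. □

## Appendix III. Openings without holes

**Proof of Theorem 3(a).** Let $C$ be an opening. Suppose a bounded face of $G[C]$ is not a face of $G$. Since $G[C]$ is an induced subgraph, this face contains a stand outside $C$. The component of that stand in $G-C$ stays inside the face and is a hole, contrary to assumption. So every bounded face of $G[C]$ is a triangular face of $G$.

By Euler's formula, the number of openings in period $t$ is therefore $|O_t|-e_t+f_t$. Here $e_t$ and $f_t$ count the edges and bounded faces of $G$ all of whose stands are open.

Each edge lies on at most two bounded faces. Charge half of an open edge to each of them. A face with two open corners then contributes $\frac12$ to $e_t-f_t$, and a face with three contributes $\frac32-1=\frac12$. Let $T_F$ be the number of periods in which face $F$ has at least two open corners, and let $M$ be the total number of openings in $R$ periods. Since $\sum_t|O_t|=S\Delta$,

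$$M\le S\Delta-\tfrac12\sum_F T_F .\tag{1}$$

We claim that $T_F\ge3\Delta-R$. If the three corners are never open together, counting their open periods gives $3\Delta\le R+T_F$.

Otherwise they are all open in some period $t$. Let $t_1\le t_2\le t_3$ be their latest harvests up to period $t$. During $t_2,\dots,t_2+\Delta-1$ the second corner is open. It is accompanied by the first corner up to period $t$, and by the third from then on. Hence $T_F\ge\Delta\ge3\Delta-R$.

There are $2S-B-2$ bounded faces, so (1) gives

$$M\le S(R-2\Delta)+\tfrac12(B+2)(3\Delta-R)\le S(R-2\Delta)+\tfrac12(B+2)\Delta .$$

Divide by $S\Delta$ and use $\bar k=S\Delta/M$. □

**Proof of Theorem 3(b).** Since $n>k$, Theorem 1 gives $R>2\Delta$. In $H_n$ we have $B=4n-4$ and $S=n^2$, so $(B+2)/(2S)<2/n\le1/(k\Delta)$. Part (a) with $\bar k\le k$ gives $R-2\Delta>(\Delta-1)/k$. As $R$ is an integer, $R\ge2\Delta+\lceil\Delta/k\rceil$.

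Conversely, put $m=\lceil\Delta/k\rceil$ and $R=2\Delta+m$, and let

$$h(x,y)=mx+\Delta y\pmod R .$$

For adjacent stands in different rows, the values of $h$ differ by $\pm\Delta$ or by $\pm(\Delta+m)\equiv\mp\Delta$. Such stands are never open together.

Along a row, the residue of $t-h$ falls by $m$ at each step. When it leaves $\{0,\dots,\Delta-1\}$ it lands in $\{R-m,\dots,R-1\}$, where the stand is green. Each opening is therefore a row segment of at most $\lceil\Delta/m\rceil\le k$ stands, and it has no hole.

It remains to show that a cluster with a hole has at least six stands. Draw the stands as points of the regular triangular lattice. For each of the six unit steps $u$, choose a stand $p_u$ of the hole maximizing $\langle p_u,u\rangle$. Then $p_u+u$ belongs to the cluster. These six stands are distinct, because $\langle p_{u'}+u',u\rangle\le\langle p_u,u\rangle+\frac12$ for $u'\ne u$. □

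## Appendix IV. Openings with holes

Consider the square lattices on $\mathbb Z^2$ and on $(\mathbb Z+\frac12)^2$. Each edge of one crosses exactly one edge of the other, at their common midpoint. A *pattern* keeps at most one of the two edges at each crossing. A crossing is *neutral* if neither edge is kept.

**Lemma 3.** *For each integer $L\ge1$ there are patterns indexed by steps $\nu=0,\dots,L^2-1$ with the following properties.*

*(i) At each step, every component of kept edges, in either lattice, has at most $4L$ vertices.*

*(ii) For each crossing, the steps can be divided into at most five intervals on which its state is constant, and it is neutral at only one step.*

*Proof of Lemma 3.* Let $\|z\|$ be the distance from $z$ to $L\mathbb Z$. Write $\nu=iL+r$ with $0\le i,r<L$. Declare the crossing at $(u,v)$ neutral if

$$(u-i,\,v-i)\equiv(r+\tfrac12,\,0)\ \text{ or }\ (0,\,r+\tfrac12)\pmod L .$$

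Otherwise keep the horizontal edge if $\|v-i\|<\|u-i\|$, and the vertical edge if not.

One of $u,v$ is an integer and the other a half-integer, so the two distances differ by at least $\frac12$. It follows that

$$\varphi(x,y)=\min(\|x-i\|,\|y-i\|)$$

is constant along each kept edge. Each component thus lies in a connected piece of a level set of φ.

At a positive level, such a piece is a point or the boundary of a square of side less than $L$. It contains at most $4L$ vertices. Level zero is the grid of lines $x\equiv i$ and $y\equiv i$ modulo $L$. The neutral crossings remove an edge from every side of every square of this grid. A component at level zero therefore lies within the four sides at one corner, without their far ends. This proves (i).

For a fixed crossing, the real $i$ with $\|v-i\|<\|u-i\|$ form an arc of the circle $\mathbb R/L\mathbb Z$. The comparison therefore changes at most twice as $i$ runs from $0$ to $L-1$, giving at most three intervals. The neutrality condition determines both $i$ and $r$. Isolating this one step gives at most five intervals. □

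Let $\Gamma$ be the graph on $\mathbb Z^2$ in which two stands are adjacent if both coordinates differ by at most 1. It contains every $H_n$ as a subgraph.

**Lemma 4.** *Let $L\ge1$ be an integer and $q=2L^2-1$. For green-up time $q$, the graph Γ has a rotation of length $2q+1$ whose openings have at most $2500L$ stands.*

*Proof of Lemma 4.* We give each stand a set of periods in which it is *required* to be green. If this set lies within $q+1$ consecutive residues modulo $2q+1$, we can harvest the stand so that it is open in exactly the other $q$ residues.

*Time.* Put $N=L^2$ and $(o_0,o_1,o_2,o_3)=(0,N,q,N+q)$. Let $Q_j=o_j+\{0,\dots,N-1\}$, so that

$$Q_0=[0,N-1],\quad Q_1=[N,2N-1],\quad Q_2=[2N-1,3N-2],\quad Q_3=[3N-1,4N-2].$$

These sets cover all $2q+1=4N-1$ residues. Reading indices modulo 4, each $Q_j\cup Q_{j+1}$ lies within $2N=q+1$ consecutive residues.

*Space.* Divide $\mathbb Z^2$ into $5\times5$ blocks, indexed by pairs $(a,b)$. For $j=0,1,2,3$ define *network $j$* as follows:

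- Its *nodes* are the blocks with $a\equiv b\equiv j\pmod4$.
- Its *links* are the runs of three blocks between consecutive nodes in a row or column.
- Each link consists of five parallel *strands*, numbered 1 to 5. A strand is a line of 15 stands running from one node to the next.

A stand either lies in a node and on no strand, or lies on exactly two strands, which belong to different networks. Removing network $j$ leaves *cells* of $3\times3$ blocks, each centered on a node of network $j+2$.

For each $j\in\{0,1\}$, identify networks $j$ and $j+2$ with the two lattices of Lemma 3. Nodes correspond to vertices and links to edges.

*Requirements.* Require the nodes of each network $j$ to be green throughout $Q_j$.

Now let a link $e$ of network $j\in\{0,1\}$ cross a link $e^*$ of network $j+2$. Let $I_1<\dots<I_5$ be the intervals of Lemma 3(ii) for this crossing, some possibly empty. For each nonempty $I_m$:

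- require strand $m$ of $e$ to be green during $o_j+I_m$, unless $e^*$ is kept on $I_m$;
- require strand $m$ of $e^*$ to be green during $o_j+q+I_m$, unless $e$ is kept on $I_m$.

*The requirements can be met.* For a stand in a node, or on strands of two consecutive networks, the required periods lie in some $Q_j\cup Q_{j+1}$. The same holds if only one of its strands carries a requirement.

There remains a stand on strand $m$ of a link $e$ and strand $m'$ of $e^*$, both carrying requirements. After subtracting $o_j$, its required set is $I_m\cup(q+I_{m'})$. Recall that $I_m,I_{m'}\subseteq[0,N-1]\subseteq[0,q]$.

- If $m'=m$, the crossing is neutral on $I_m$. Then $I_m=\{\nu\}$, and the set lies in $[\nu,\nu+q]$.
- If $m'<m$, the set lies in $[\nu,\nu+q]$, where $\nu=\min I_m$.
- If $m'>m$, replace $q+I_{m'}$ by the congruent set $I_{m'}-q-1$. The set then lies in $[\nu-q,\nu]$, where $\nu=\max I_m$.

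So a rotation meeting all the requirements exists.

*The openings are small.* Fix a period $o_j+\nu\in Q_j$, where $j\in\{0,1,2,3\}$. All nodes of network $j$ are green. Label each cell of network $j$ by the component containing its center in the graph of edges of network $j+2$ kept at step ν. Give the stands of the cell this label.

Each link of network $j$ lies between two cells. If the edge crossing it is kept, these cells have the same label, and we give that label to the whole link. Otherwise the link has a green strand. Choose one, and give every other stand of the link the label of the cell on its side of that strand.

Every open stand now has a label. An open stand on an outermost strand has the label of the cell facing that strand. Two adjacent open stands must be in one of the following positions:

- in the same cell;
- in the same link, and not separated by a chosen green strand;
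- in a cell and on a strand facing that cell;
- on two strands that face the same cell and meet at a corner of a node.

In each case their labels agree. An opening therefore carries a single label. By Lemma 3(i), it lies within at most $4L$ cells and their surrounding links. A cell and its links fit in $5\times5$ blocks, which hold 625 stands. The opening has at most $4L\cdot625=2500L$ stands. □

**Proof of Theorem 4.** (a) A dynamic rotation of $H_n$ restricts to one of $H_{k+1}$, which is wide and has $(k+1)^2$ stands. Theorem 1 gives the lower bound.

If $k<2500$, the upper bound exceeds $3\Delta$, and the rotation $h(x,y)=\Delta(x+y)\bmod3\Delta$ suffices. Otherwise put $L=\lfloor k/2500\rfloor\ge k/5000$. Then $q=2L^2-1\ge(k/5000)^2$, and Lemmas 4 and 1 give the upper bound.

(b) Put $L=\lfloor A/(40000\,\delta^2)\rfloor\ge A/(80000\,\delta^2)$. Identify the vertices of Γ with the half-open squares of a grid of side $2\delta$, and take the rotation given by Lemmas 4 and 1. Since $q\ge L^2$, its length is at most the stated bound.

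Choose a point in each stand, and harvest the stand together with the square containing that point. The points of adjacent stands are at distance at most $2\delta$, so their squares are equal or adjacent in Γ. An opening of the forest thus corresponds to at most $2500L$ squares. Its stands lie within these squares enlarged by δ on every side. Its area is therefore at most $2500L\cdot16\delta^2\le A$. □
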